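# Implicit Complementarity Problems of Kronecker Sums and the Dual Class of $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit complementarity problem whose system matrix is a Kronecker sum $S\oplus B$ and whose obstacle is a componentwise contraction. Call $A$ an $O_+$-matrix if $\|I-hA\|<1$ for some $h>0$ in some orthant-monotone norm. We prove that the problem is uniquely solvable for every $H_+$-matrix $B$ and every right-hand side if and only if $S+\varepsilon I$ is an $O_+$-matrix for all $\varepsilon>0$. The same statement holds with the two classes exchanged. More generally, this relation reverses the chain formed by the permuted triangular matrices with positive diagonal, the $H_+$-matrices, the diagonally stable matrices, the $O_+$-matrices and the $P$-matrices. With scalar splitting matrices and a sufficiently small Lipschitz constant, the generalized two-step modulus-based method converges for every $O_+$-matrix.

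## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for a vector $u$ with
$$u-m(u)\ge0,\qquad Au+q\ge0,\qquad (u-m(u))^T(Au+q)=0.\tag{1}$$
For $m=0$ it is the linear complementarity problem (LCP) [1].

Bai [2] introduced modulus-based matrix splitting methods for the LCP. Hong and Li [3] carried them over to the ICP, and further analyses and two-step versions followed [4, 5]. Jia and Wang [6] gave a generalized two-step method with two parameter matrices. This theory assumes that $A$ is an $H_+$-matrix or is positive definite. Results for $P$-matrices need additional conditions on the splitting; see, for example, [7]. We keep the hypothesis on $m$ used in the convergence theorems of [6],
$$|m(a)-m(b)|\le l\,|a-b|\quad\text{componentwise, for all }a,b,\qquad\text{with } l<1.\tag{2}$$

All three test matrices of [6] are Kronecker sums
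$$S\oplus B=I\otimes S+B\otimes I$$
of two $H_+$-matrices. Thus they represent Sylvester operators $X\mapsto SX+XB^T$. Such a sum is again an $H_+$-matrix, which is why the theory applies. This suggests a question. *If $B$ may be any $H_+$-matrix, what must $S$ satisfy for the problem to remain uniquely solvable?*

The $P$-property of $S$ is not enough, and diagonal stability is more than is needed. The answer is an intermediate class, which we call $O_+$. It consists of the matrices for which a simple modulus-based iteration is a contraction in a norm independent of $q$. So unique solvability of all the two-factor problems is equivalent, up to a boundary case, to contractivity for the single factor $S$.

Asking the question again with $B\in O_+$ returns the $H_+$-matrices. In fact, again up to boundary cases, the question reverses the whole chain
$$T_+\subset H_+\subset D_+\subset O_+\subset P.\tag{3}$$
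Here $T_+$ denotes the permuted triangular matrices with positive diagonal, and $D_+$ the diagonally stable matrices. The precise statement is Theorem 4.1.

The closest earlier result that we know is due to Kraaijevanger [8]. He characterized diagonal stability by the $P$-property of Hadamard products with positive semidefinite matrices; see also the survey [9]. Gowda and Song [10] characterized the $P$-property of Lyapunov operators over the semidefinite cone, where the answer is spectral. Hashemi [11] gave sufficient conditions for Sylvester-like absolute value equations. We know of no earlier necessary and sufficient conditions of the present kind.

Several of our tools are classical: orthant-monotone norms [12], the norm defined by a bounded semigroup [13], and block diagonal dominance [14]. Projected iterations in non-Euclidean norms are studied in [15]. The sufficiency statements below follow quickly from these ideas. The main contribution is the four necessity theorems, Theorems 4.3–4.6.

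Section 2 collects notation and lemmas. Section 3 relates $O_+$-matrices to the method of [6]. Section 4 proves the solvability theorems, and Section 5 gives examples.

## 2. Preliminaries

All matrices are real. Inequalities, absolute values and maxima of vectors are componentwise, and $\circ$ is the entrywise product. We write $E_{ij}$ for a matrix unit and $\mathcal D$ for the set of diagonal matrices with entries in $[0,1]$. A norm is *orthant-monotone* if $\|\Theta x\|\le\|x\|$ for all $\Theta\in\mathcal D$. It need not be invariant under sign changes of single coordinates. Matrix norms are operator norms.

The classes in (3) contain matrices of all orders and are defined as follows.

- $A\in T_+$ if $A$ is permutation similar to a triangular matrix with positive diagonal.
- $A\in H_+$ if $A$ has positive diagonal and its comparison matrix $\langle A\rangle$ is a nonsingular $M$-matrix.
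- $A\in D_+$ if $WA+A^TW$ is positive definite for some positive diagonal $W$.
- $A\in O_+$ if $\|I-hA\|<1$ for some $h>0$ and some orthant-monotone norm.
- $A\in P$ if all principal minors of $A$ are positive.

If $A$ lies in one of these classes, then so does $A-\varepsilon I$ for all sufficiently small $\varepsilon>0$. If $\|I-hA\|<1$, the same holds for every smaller $h>0$, by convexity.

For $S\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{k\times k}$, the matrix $S\oplus B$ maps $X=[x_1,\dots,x_k]\in\mathbb R^{n\times k}$ to the matrix with columns
$$Sx_j+\sum_a b_{ja}x_a,\qquad j=1,\dots,k.$$
It is permutation similar to $B\oplus S$. If $S\oplus B\in P$, this remains true when either factor is replaced by a principal submatrix or by a positive diagonal similarity. Finally, $C_k$ is the cyclic shift matrix, with ones in the positions $(j,j-1)$ modulo $k$.

**Lemma 2.1.** [1, Section 3.3] *The following are equivalent: $A\in P$; no $x\ne0$ satisfies $x\circ Ax\le0$; the LCP with matrix $A$ has exactly one solution for every $q$. In particular, adding a nonnegative diagonal matrix preserves the class $P$.*

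**Lemma 2.2.** [1, 16] *If $A\in H_+$, then $\langle A\rangle v>0$ for some $v>0$, and $A\in D_+$.*

**Lemma 2.3.** [17] *$A\in D_+$ if and only if $AG$ has a positive diagonal entry for every nonzero symmetric positive semidefinite matrix $G$.*

**Lemma 2.4.** *Let $m$ satisfy (2). Then (1) has exactly one solution for every $q$ if and only if $A\in P$.*

*Proof.* By (2), $m_i$ depends only on $u_i$, and $t-m_i(t)$ is strictly increasing with a unique zero $c_i$. Hence $u_i-m_i(u)$ has the sign of $u_i-c_i$. So (1) is the LCP for $u-c$ with data $(A,q+Ac)$, and Lemma 2.1 applies. □

**Lemma 2.5.** *The inclusions (3) hold.*

*Proof.* The first is clear, and the second is in Lemma 2.2. For $A\in D_+$, use the norm $(x^TWx)^{1/2}$ and a small $h$.

Now let $A\in O_+$, and suppose that $x\ne0$ and $x\circ Ax\le0$. The vector $y=x-hAx$ satisfies $x_iy_i\ge x_i^2$, so $x=\Theta y$ for some $\Theta\in\mathcal D$. This gives the contradiction $\|x\|\le\|y\|<\|x\|$. □

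## 3. The generalized two-step method and $O_+$-matrices

Let $\Omega_1,\Omega_2$ be positive diagonal matrices, and let $A\Omega_1=E'-F'=E''-F''$.

**Method 3.1.** [6, Method 3.5] Given $u^{(p)}$, put $\bar m=m(u^{(p)})$.

*Step 1.* Set $x^{(0)}=\frac12\big(\Omega_1^{-1}(u^{(p)}-\bar m)-\Omega_2^{-1}(Au^{(p)}+q)\big)$.

*Step 2.* For $j=0,\dots,J-1$, solve
$$\begin{aligned}(\Omega_2+E')x^{(j+1/2)}&=F'x^{(j)}+(\Omega_2-A\Omega_1)|x^{(j)}|-A\bar m-q,\\ (\Omega_2+E'')x^{(j+1)}&=F''x^{(j+1/2)}+(\Omega_2-A\Omega_1)|x^{(j+1/2)}|-A\bar m-q.\end{aligned}$$

*Step 3.* Set $u^{(p+1)}=\Omega_1(|x^{(J)}|+x^{(J)})+\bar m$.

The sign of $A\bar m$ is the one required by the fixed-point equation (2) of [6]. Equation (8) of [6] is printed with the opposite sign.

**Theorem 3.2.** *(i) Let $\theta=\|I-hA\|<1$ in an orthant-monotone norm, and let $m$ satisfy (2) with $\theta+2l<1$. Take $\Omega_1=I$ and $\Omega_2=E'=E''=h^{-1}I$. Then, for every $J\ge1$ and every initial vector, Method 3.1 satisfies*
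$$\|u^{(p+1)}-u^*\|\le(\theta+2l)\|u^{(p)}-u^*\|,$$
*where $u^*$ is the unique solution of (1).*

*(ii) Suppose that, for some $h>0$ and some norm, the map $v\mapsto\max\{(I-hA)v-hq,0\}$ is a strict contraction for every $q$. Then $A\in O_+$.*

*Proof.* (i) In the variable $v=|x|+x+\bar m$, each half step reads $v\mapsto\Phi(v)$, where
$$\Phi(v)=\max\{(I-hA)v-hq,\ \bar m\}.$$
Step 1 produces $\Phi(u^{(p)})$, so $u^{(p+1)}=\Phi^{2J+1}(u^{(p)})$. Also $u^*=\max\{(I-hA)u^*-hq,\ m(u^*)\}$.

A difference of two maxima lies between the differences of their arguments. Therefore
$$\Phi(v)-u^*=\Theta(I-hA)(v-u^*)+(I-\Theta)\Lambda(u^{(p)}-u^*),$$
where $\Theta\in\mathcal D$ and $\Lambda$ is diagonal with $|\Lambda|\le lI$. The matrix $(I-\Theta)\Lambda$ is a difference of two members of $l\mathcal D$. Hence
$$\|\Phi(v)-u^*\|\le\theta\|v-u^*\|+2l\|u^{(p)}-u^*\|,$$
and the claim follows by induction over the half steps.

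(ii) Take $q\in\{\pm1\}^n$. Near $v=0$ the map is affine with linear part $\Theta(I-hA)$, and every diagonal $0$–$1$ matrix $\Theta$ occurs. By convexity, there is $\theta<1$ with $\|\Theta(I-hA)\|\le\theta$ for all $\Theta\in\mathcal D$. The norm $\|x\|'=\max_{\Theta\in\mathcal D}\|\Theta x\|$ is orthant-monotone, and $\|(I-hA)x\|'\le\theta\|x\|\le\theta\|x\|'$. □

**Remark 3.3.** For any $l<1$, one may first replace $m$ by the constant vector $c$ from the proof of Lemma 2.4. The solution is unchanged, and part (i) then applies with $l=0$.

## 4. Solvability theorems

Denote the classes $T_+,H_+,D_+,O_+,P$, in this order, by $\mathcal C_1,\dots,\mathcal C_5$.

**Theorem 4.1.** *Let $S\in\mathbb R^{n\times n}$ and $i\in\{1,\dots,5\}$. The following are equivalent.*

*(a) For every $B\in\mathcal C_i$, every $q$ and every $m$ satisfying (2), the ICP with $A=S\oplus B$ has exactly one solution.*

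*(b) $S+\varepsilon I\in\mathcal C_{6-i}$ for every $\varepsilon>0$.*

*Moreover, in (a) it suffices to test the following matrices $B$.*

| Class of $B$ | Class of $S+\varepsilon I$ | Sufficient tests |
|---|---|---|
| $T_+$ | $P$ | positive scalars |
| $H_+$ | $O_+$ | $aI-bC_k$ with $a>b>0$, $k\ge2$ |
| $D_+$ | $D_+$ | symmetric positive definite, order at most $2n$ |
| $O_+$ | $H_+$ | $O_+$-matrices of order at most $n^2$ |
| $P$ | $T_+$ | $P$-matrices of order at most $7$ |

We prove this in five steps, beginning with sufficiency.

**Theorem 4.2.** *If $B\in\mathcal C_i$ and $S\in\mathcal C_{6-i}$, then $S\oplus B\in P$.*

*Moreover, let $\|I-h_0S\|\le1$ in an orthant-monotone norm, with $h_0>0$. Let $B\in H_+$ satisfy $\langle B\rangle v\ge tv$ with $v>0$ and $t>0$. Then*
$$\|I-h(S\oplus B)\|_*\le1-ht,\qquad\text{where }\ h=\big(h_0^{-1}+\max_jb_{jj}\big)^{-1},\quad \|X\|_*=\max_j\frac{\|x_j\|}{v_j}.\tag{4}$$

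*Proof.* Column $j$ of $X-h(SX+XB^T)$ equals
$$\frac h{h_0}(I-h_0S)x_j+\Big(1-\frac h{h_0}-hb_{jj}\Big)x_j-h\sum_{a\ne j}b_{ja}x_a.$$
The middle coefficient is nonnegative. So this column has norm at most
$$\Big((1-hb_{jj})v_j+h\sum_{a\ne j}|b_{ja}|v_a\Big)\|X\|_*\le(1-ht)v_j\|X\|_*.$$
This proves (4). The norm $\|\cdot\|_*$ is orthant-monotone, so $S\oplus B\in O_+\subset P$. This settles $i=2$.

For $i=1$, the matrix $S\oplus B$ is permutation similar to a block triangular matrix with diagonal blocks $S+b_{jj}I\in P$. For $i=3$, let $W_S$ and $W_B$ be diagonal weights for the two factors. Then
$$(W_B\otimes W_S)(S\oplus B)=W_B\otimes W_SS+W_BB\otimes W_S$$
has positive definite symmetric part. The cases $i=4,5$ follow by exchanging the factors. □

The next theorem produces a norm from the signs of determinants. The test matrices are periodic upwind differences, and the idea is to read their grid direction as time.

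**Theorem 4.3.** *If $S\oplus(aI-bC_k)\in P$ for all $k\ge2$ and all $a>b>0$, then $S+\varepsilon I\in O_+$ for every $\varepsilon>0$.*

*Proof.* Let $\mathcal G$ be the semigroup generated by $\mathcal D$ and the matrices $e^{-sS}$, $s\ge0$. We first show that
$$\det(I-\Pi)\ge0\qquad\text{for all }\Pi\in\mathcal G.\tag{5}$$

Let $0<h<1$ satisfy $h\|S\|_\infty<1$. Put $K_j=I+hS+D_j$, where $D_1,\dots,D_k$ are nonnegative diagonal matrices. Each $K_j$ is strictly diagonally dominant with positive diagonal, so $\det K_j>0$. Take $b=1/h$ in the hypothesis and let $a\downarrow b$. By Lemma 2.1,
$$0\le\det\big(\operatorname{diag}(K_1,\dots,K_k)-C_k\otimes I\big)=\det\big(I-K_k^{-1}\cdots K_1^{-1}\big)\prod_j\det K_j.$$

As $h\to0$, every generator of $\mathcal G$ is a limit of products of such inverses. Indeed,
$$(I+hS)^{-\lceil s/h\rceil}\to e^{-sS},\qquad (\Theta_h^{-1}+hS)^{-1}=(I+h\Theta_hS)^{-1}\Theta_h\to\Theta,$$
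where $\Theta_h=\operatorname{diag}(\max\{\Theta_{ii},h\})$. Using the same $h$ for all factors of $\Pi$ proves (5).

The matrix $(E_{ii}\Pi)^2$ belongs to $\mathcal G$, has rank at most one, and has trace $\Pi_{ii}^2$. So (5) gives
$$|\Pi_{ii}|\le1\qquad\text{for all }\Pi\in\mathcal G\text{ and all }i.\tag{6}$$

Suppose first that $S$ is irreducible or of order one. For $i\ne j$, choose a path $j=i_0,i_1,\dots,i_r=i$ along nonzero off-diagonal entries of $S$. For small $s>0$,
$$E_{i_0i_0}e^{-sS}E_{i_1i_1}\cdots e^{-sS}E_{i_ri_r}=\gamma E_{ji},\qquad\gamma\ne0.$$
Applying (6) to $\Pi\cdot\gamma E_{ji}\in\mathcal G$ gives $|\Pi_{ij}|\le1/|\gamma|$. Thus $\mathcal G$ is bounded.

It follows that $\|x\|=\sup_{\Pi\in\mathcal G}\|\Pi x\|_\infty$ is a norm in which every member of $\mathcal G$ is nonexpansive. In particular, it is orthant-monotone. For small $h>0$,
$$\|I-h(S+\varepsilon I)\|\le e^{-h\varepsilon}\|e^{-hS}\|+O(h^2)<1.$$

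In general, permute $S$ to block upper triangular form, with diagonal blocks $S_{rr}$ that are irreducible or of order one. Each block inherits the hypothesis. So there are orthant-monotone norms $\|\cdot\|_r$ and a common $h>0$ with $\|I-h(S_{rr}+\varepsilon I)\|_r<1$. In the norm $\max_r\eta^{-r}\|x_r\|_r$, the off-diagonal blocks contribute $O(\eta)$. A small $\eta>0$ completes the proof. □

The converse direction recovers the $H_+$-matrices. In Theorems 4.4 and 4.6 the given factor is called $B$ and the constructed one $S$. This is harmless, by the symmetry of the Kronecker sum.

**Theorem 4.4.** *Let $B\in\mathbb R^{k\times k}$, and suppose that $B+\varepsilon I\notin H_+$ for some $\varepsilon>0$. Then $S\oplus B\notin P$ for some $S\in O_+$ of order at most $k^2$.*

*Proof.* Consider the matrix with diagonal entries $b_{jj}$ and off-diagonal entries $-|b_{ja}|$. By the Perron–Frobenius theorem, its least real eigenvalue has an eigenvector $v\ge0$. This eigenvalue is at most $-\varepsilon$, since otherwise $B+\varepsilon I\in H_+$.

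Pass to the support of $v$ and apply the diagonal similarity defined by $v$. We may then assume that $b_{jj}-\sum_{a\ne j}|b_{ja}|\le-\varepsilon$ for all $j$. Put $B'=B+\frac\varepsilon2I$, and choose $\vartheta\in(0,1)$ such that
$$b'_{jj}-\vartheta\sum_{a\ne j}|b_{ja}|\le0\qquad\text{for all }j.\tag{7}$$

Index the coordinates of $y\in\mathbb R^{k^2}$ by pairs $(i,j)$, and define
$$\|y\|=\max_i\ \max_{K\subset\{1,\dots,k\}}\Big|\sum_{j\in K}y_{ij}\Big|.$$
This is the largest total positive or total negative mass in a row, so it is an orthant-monotone norm. Given numbers $|c_{ij}|\le1$, define a linear map $T$ by
$$(Ty)_{ii}=y_{ii}+\frac12\sum_{j\ne i}y_{ij},\qquad (Ty)_{ij}=\frac{c_{ij}y_{jj}-y_{ii}}{2k}\quad(j\ne i).\tag{8}$$

We claim that $\|T\|\le1$. Let $\|y\|\le1$. For $j\ne i$ we have $(Ty)_{ij}\le(1-y_{ii})/(2k)$, and this bound is nonnegative. Hence the sum of $(Ty)_{ij}$ over any set of indices $j\ne i$ is at most $\frac12(1-y_{ii})\le1$. If $(Ty)_{ii}$ is included, the sum is at most
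$$\frac12(1-y_{ii})+y_{ii}+\frac12\sum_{j\ne i}y_{ij}=\frac12+\frac12\sum_{j=1}^ky_{ij}\le1.$$
The same bounds for $-y$ prove the claim.

For $\omega>0$, put $S_0=\omega(I-T)$ and $S=S_0+\frac\varepsilon2I$. With $h=(\omega+\varepsilon/2)^{-1}$ we have $I-hS=h\omega T$, so $S\in O_+$. Since $S\oplus B=S_0\oplus B'$, it remains to choose $\omega$ and the $c_{ij}$ so that $S_0\oplus B'\notin P$.

Set $\xi_{ii}=1$ and $\xi_{ij}=-\vartheta\operatorname{sign}(b_{ij})$ for $i\ne j$. Put $r_{ij}=\sum_ab'_{ja}\xi_{ia}$. Then $r_{jj}\le0$ by (7). For $i\ne j$, define
$$p_{ij}=\frac{2r_{ij}}\omega,\qquad c_{ij}=\xi_{ij}+\frac{2k(\omega+b'_{jj})}{\omega}\,p_{ij}.$$
Since $|\xi_{ij}|\le\vartheta<1$ and $p_{ij}\to0$ as $\omega\to\infty$, we can fix $\omega$ so large that all $|c_{ij}|\le1$.

Define columns $x^{(1)},\dots,x^{(k)}\in\mathbb R^{k^2}$ by
$$x^{(j)}_{ii}=\xi_{ij}\quad\text{for all }i,\qquad x^{(j)}_{ij}=p_{ij}\quad\text{for }i\ne j,$$
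with all other entries zero. Let $w^{(j)}=S_0x^{(j)}+\sum_ab'_{ja}x^{(a)}$. At the positions where $x^{(j)}$ can be nonzero, (8) gives, for $i\ne j$,
$$\begin{aligned}w^{(j)}_{jj}&=r_{jj}\le0,\\ w^{(j)}_{ii}&=-\tfrac\omega2p_{ij}+r_{ij}=0,\\ w^{(j)}_{ij}&=(\omega+b'_{jj})p_{ij}-\tfrac{\omega}{2k}(c_{ij}-\xi_{ij})=0.\end{aligned}$$
Since $x^{(j)}_{jj}=1$, the columns are nonzero and $x^{(j)}\circ w^{(j)}\le0$ for every $j$. By Lemma 2.1, $S_0\oplus B'\notin P$. □

**Theorem 4.5.** *Let $S\in\mathbb R^{n\times n}$, and suppose that $S+\varepsilon I\notin D_+$ for some $\varepsilon>0$. Then $S\oplus B\notin P$ for some symmetric positive definite $B$ of order at most $2n$.*

*Proof.* Lemma 2.3 gives a nonzero positive semidefinite $G$ such that $(S+\varepsilon I)G$ has nonpositive diagonal. If $G_{ii}=0$, then row and column $i$ of $G$ vanish. Passing to a principal submatrix, we may therefore assume that all $G_{ii}>0$. With $S'=S+\frac\varepsilon2I$, the diagonal of $S'G$ is negative.

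Write $G=VV^T$ with $V$ square, and put $X=[V,\ \eta I]$. For small $\eta>0$, the matrix $F=S'XX^T+\eta I$ has negative diagonal. Define
$$D=\operatorname{diag}(-F_{ii}/G_{ii}),\qquad Z=\eta^{-1}(F+DG),\qquad Y=[-DV,\ Z].$$
The matrix $D$ has positive diagonal and $Z$ has zero diagonal. Hence $X\circ Y\le0$.

Also $YX^T=F$, so $U=Y-S'X$ satisfies $UX^T=\eta I$. The matrix $B=\eta^{-1}U^TU+\frac\varepsilon2I$ is symmetric positive definite, and
$$SX+XB=S'X+U=Y.$$
Lemma 2.1 finishes the proof. □

**Theorem 4.6.** *If $S\oplus B\in P$ for every $P$-matrix $S$ of order at most $7$, then $B+\varepsilon I\in T_+$ for every $\varepsilon>0$.*

*Proof.* Scalar matrices $S$ show that $B+\varepsilon I\in P$ for all $\varepsilon>0$. It remains to show that the directed graph of the off-diagonal entries of $B$ has no cycle.

Otherwise, choose a shortest cycle, of length $k\ge2$. It has no chords. Passing to a principal submatrix, we may assume that the nonzero off-diagonal entries of $B$ are exactly the $b_{j,j+1}$, with indices modulo $k$. The matrix $M=B+I$ is a $P$-matrix, and
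$$\det M=\prod_jM_{jj}+(-1)^{k-1}\prod_jb_{j,j+1}.\tag{9}$$

For $g_1,g_2\ge0$, define $S$ on the seven coordinates $y_0$ and $y_{r1},y_{r2},y_{r3}$ ($r=1,2$) by
$$\begin{gathered}(Sy)_0=y_0+g_1y_{13}+g_2y_{23},\\ (Sy)_{r1}=y_{r1}-y_0,\qquad(Sy)_{r2}=y_{r2}-y_{r1},\qquad(Sy)_{r3}=y_{r3}-y_{r2}.\end{gathered}\tag{10}$$
Its principal minors lie in $\{1,\ 1+g_1,\ 1+g_2,\ 1+g_1+g_2\}$, so $S\in P$.

Consider the principal submatrix of $S\oplus B$ that keeps the following unknowns, for $r=1,2$:

- $y_0$ in every column $j$, with value denoted by $z_j$;
- $y_{r1}$ in column $r+1$;
- $y_{r2}$ in columns $r$ and $r+1$;
- $y_{r3}$ in column $r$.

Let $M_r$ be the principal submatrix of $M$ on the ordered pair $(r,r+1)$. The homogeneous equations belonging to the last three groups are
$$M_{r+1,r+1}\,y_{r1}=z_{r+1},\qquad M_r\begin{pmatrix}y_{r2}^{(r)}\\y_{r2}^{(r+1)}\end{pmatrix}=\begin{pmatrix}0\\y_{r1}\end{pmatrix},\qquad M_{rr}\,y_{r3}=y_{r2}^{(r)}.$$
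They have a unique solution, and it satisfies
$$y_{r3}=-\kappa_rb_{r,r+1}z_{r+1},\qquad\kappa_r=\big(M_{rr}M_{r+1,r+1}\det M_r\big)^{-1}>0.$$

The Schur complement acting on $z$ is therefore $M$, with the entry $b_{r,r+1}$ multiplied by $1-\kappa_rg_r$ for $r=1,2$. The product $(1-\kappa_1g_1)(1-\kappa_2g_2)$ takes every real value as $g_1,g_2$ range over $[0,\infty)$. By (9), the Schur complement can be made singular. This contradicts $S\oplus B\in P$. □

*Proof of Theorem 4.1.* By Lemma 2.4, statement (a) says that $S\oplus B\in P$ for all $B\in\mathcal C_i$.

Assume (b), and let $B\in\mathcal C_i$. For small $\varepsilon>0$ we have $B-\varepsilon I\in\mathcal C_i$, and
$$S\oplus B=(S+\varepsilon I)\oplus(B-\varepsilon I).$$
Theorem 4.2 gives (a).

Conversely, assume that $S\oplus B\in P$ for the test matrices in the table. For $i=1$, statement (b) is immediate. For $i=2,3,4,5$, it follows from Theorems 4.3, 4.5, 4.4 and 4.6, respectively. □

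**Remark 4.7.** Suppose that $S$ passes the upwind tests of Theorem 4.3. For each $B\in H_+$, the shift used above and (4) show that $S\oplus B\in O_+$. Thus unique solvability of the test problems already implies the convergence described in Theorem 3.2(i) and Remark 3.3, for every $H_+$-matrix $B$. By Theorem 4.4, the tests do not even guarantee unique solvability for a given $B$ once $B+\varepsilon I\notin H_+$ for some $\varepsilon>0$.

Theorem 4.1 concerns whole classes of second factors. It does not describe all $S$ that are compatible with one fixed $B$, and it does not provide a finite test for membership in $O_+$.

## 5. Examples

All calculations in this section are exact. Let $B_k=\operatorname{tridiag}(-1,2,-1)$ have order $k\ge2$. This is the factor that occurs in Example 5.1 of [6].

**Example 5.1.** Take $k=2$, $c_{12}=1$ and $c_{21}=-1$ in (8), and order the coordinates as $y_{11},y_{12},y_{22},y_{21}$. Then
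$$S_0=4(I-T)=\begin{pmatrix}0&-2&0&0\\1&4&-1&0\\0&0&0&-2\\1&0&1&4\end{pmatrix},$$
and $S=S_0+\varepsilon I\in O_+$ for all $\varepsilon>0$.

For $0<\varepsilon\le0.06$, this matrix is not diagonally stable. To see this, suppose that $WS+S^TW$ is positive definite, with $W=\operatorname{diag}(w_1,\dots,w_4)$. Since $4\varepsilon(4+\varepsilon)\le1$, its principal minors on $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{1,4\}$ give
$$(w_2-2w_1)^2<w_1w_2,\qquad w_2<w_3,\qquad(w_4-2w_3)^2<w_3w_4,\qquad w_4<w_1.$$
These imply $w_1<w_2<w_3<w_4<w_1$, which is impossible. Hence $D_+\ne O_+$.

Now consider the block tridiagonal matrix
$$A=S_0\oplus\big(B_k+\tfrac1{20}I\big).$$
Apply (4) with $h_0=1/4$, $v=(1,\dots,1)^T$ and $t=1/20$. This gives $\|I-hA\|_*\le120/121$ for $h=20/121$, for every $k$. So Theorem 3.2(i) applies whenever $l<1/242$.

For $k\ge31$, however, $A\notin D_+$. Let $B_kf=\lambda f$ with $f>0$. Then $\lambda=2-2\cos\frac\pi{k+1}<0.01$. Suppose that $\operatorname{diag}(W_1,\dots,W_k)$ were a diagonal weight for $A$. Testing it on the columns $x_j=f_jx$ would show that $\sum_jf_j^2W_j$ is a weight for $S_0+(\frac1{20}+\lambda)I$, which we have just excluded.

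The class $D_+$ is invariant under positive diagonal scalings of rows and columns. So for $k\ge31$ no such scaling makes $A$ an $H_+$-matrix or positive definite, although the method converges with a contraction factor bounded independently of $k$.

**Example 5.2.** The matrix $S=I+3C_3$ is a $P$-matrix with the eigenvalue $-\frac12+\frac{3\sqrt3}2\mathrm i$. All eigenvalues of an $O_+$-matrix have positive real part, so $O_+\ne P$.

A failing upwind test can be written down. Put
$$\varphi=\frac{2\pi}{17},\qquad b=\frac{3\sqrt3}{2\sin\varphi},\qquad a=\frac12+b\cos\varphi.$$
Then $a-b=\frac12-\frac{3\sqrt3}2\tan\frac\pi{17}>0$. The $M$-matrix $aI-bC_{17}$ has the eigenvalue $\frac12-\frac{3\sqrt3}2\mathrm i$. Hence $S\oplus(aI-bC_{17})$ is singular.

**Example 5.3.** The test matrix of Example 5.3 in [6] is a Kronecker sum with a factor in $T_+$. By Theorem 4.2, its other factor may be replaced by any $P$-matrix without losing unique solvability under (2).

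This fails for $B_k$. Take $S$ from (10) with $g_1=g_2=288$, and apply the proof of Theorem 4.6 to the leading $2\times2$ block of $B_k$. Here $\kappa_1=\kappa_2=1/72$, and the Schur complement is $\begin{pmatrix}3&3\\3&3\end{pmatrix}$. Thus $S\in P$, but $S\oplus B_k\notin P$ for every $k\ge2$.
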